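# Horizon-Free Quantile Consistency for Prediction Intervals in High-Dimensional Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study prediction intervals for a sum of $m$ future responses, built from rolling sums of $n$ LASSO residuals. For weakly dependent stochastic covariates, not necessarily Gaussian, the cost of estimating $s$ out of $p$ coefficients does not grow with $m$. We prove this for every horizon $m\to\infty$ with $m=o(n)$, for linear errors with light or heavy tails and short or long memory, and for a class of non-linear errors. For light-tailed short-memory linear errors and $p\ge n$, the quantile error is $O_P(\sqrt{m/n}+s\log p/n)$. No estimator can improve the second term. The intervals keep their nominal asymptotic coverage even when $s\log p$ is a small multiple of $n$, where the error quantiles cannot be estimated consistently.

*Keywords:* LASSO, time-aggregation, residual quantiles, Stein kernel, long memory, heavy tails

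## 1. Introduction

A prediction interval (p.i.) for a time-aggregate can be calibrated on past aggregates of residuals. Consider the regression

$$y_i=\beta_0+x_i^T\beta+e_i,\qquad \beta\in\mathbb R^p, \tag{1.1}$$

where $\beta$ has at most $s\ge1$ non-zero entries. Zhou et al. (2010) proposed p.i.'s for $y_{n+1}+\dots+y_{n+m}$ based on empirical quantiles of rolling residual sums, and justified them for fixed $p$.

Karmakar, Chudý and Wu (manuscript, Theorem 4.5) extend the method to the LASSO. For light-tailed short-memory errors they state the quantile rate $m/\sqrt n$, under conditions that include $m^3=o(n)$ and $s^2\log p=o(n)$. In the later version (Karmakar et al., 2022), which also discusses stochastic designs, the corresponding fixed-design theorem requires $s\log p=o(m)$. The authors conjecture there that aggregation can compensate for an imprecise estimate of $\beta$.

The difficulty is that the estimation error is summed $m$ times. At the usual LASSO rate, the Cauchy–Schwarz inequality bounds its root mean square effect on the normalized rolling sums by $\sqrt{ms\log p/n}$. We show that, for short-memory covariates, its effect on the quantiles is only $s\log p/n$. For light-tailed short-memory linear errors, stationary vector ARMA covariates, $p\ge n$ and $\log n\ll m\ll n$, this gives three statements.

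- The rate $\sqrt{m/n}$, which holds when the errors are observed, is retained if $s\log p=O(\sqrt{mn})$. A longer horizon therefore permits more active covariates.
- The residual quantiles are consistent if $s\log p=o(n)$.
- The p.i. has asymptotically exact coverage if $s\log p\le\eta_0n$, for a constant $\eta_0>0$.

When $p\ge s^3$, the first two conditions are necessary for every estimator. The third statement confirms a precise form of the conjecture for these covariates. The gain comes from the stochastic part of the design. Deterministic regressors are allowed, but they contribute an extra term that cannot be removed in general.

The closest precedent for our argument is Bellec and Shen (2022). For independent Gaussian rows, a strongly convex penalty and $p=O(n)$, they show that a single rescaled residual behaves like an out-of-sample error; see also El Karoui et al. (2013). We borrow their use of derivatives of the estimator and the second-order Stein formula of Bellec and Zhang (2021). What is new is a version for sums of $m$ residuals under dependent non-Gaussian designs, accurate enough to control the empirical distribution to second order.

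Chatterjee et al. (2015) study the empirical distribution of individual adaptive LASSO residuals. Recent conformal methods for time series calibrate on out-of-sample errors, obtained by splitting (Barber and Pananjady, 2025; Zhai et al., 2026), rolling fits (He and Yang, 2026) or deleting windows (Jiang et al., 2026). Here the LASSO is fitted once, and a window is left out only in the proof.

Section 2 defines the intervals. Section 3 treats the error process, and Section 4 contains the main results. Section 5 discusses their limits. All proofs are in Appendix A.

## 2. Construction of prediction intervals

We write $|v|$ for the Euclidean norm, $\|A\|$ and $\|A\|_F$ for the operator and Frobenius norms, and $\|U\|_q=(E|U|^q)^{1/q}$. Data indexed by $1,\dots,n$ are extended by zero, and $v_B$ is the restriction of $v$ to $B$. Put

$$B_i=\{i-m+1,\dots,i\},\qquad S_i(v)=\sum_{j\in B_i}v_j,\qquad L=\log(p\vee n).$$

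The average over $m\le i\le n$ is denoted by $\operatorname{av}_i$. We always assume $n\ge4m$.

### 2.1. Without covariates

For a scale $H_m$ specified below, let $F_m$ be the distribution function of $S_m(e)/H_m$, and let $\tilde Q(u)$ be its $u$-quantile. If the errors were observed, one would use the empirical $u$-quantile $\hat Q_n(u)$ of $S_i(e)/H_m$, $m\le i\le n$.

### 2.2. Many covariates

Let

$$(\hat\beta_0,\hat\beta)\in\arg\min_{b_0,b}\ \frac1n\sum_{i=1}^n(y_i-b_0-x_i^Tb)^2+2\lambda|b|_1 .$$

We also cover the model without intercept, in which $b_0=\beta_0=0$. Let $\Pi$ be the centering matrix if an intercept is fitted, and the identity otherwise. Set

$$X=\Pi(x_1,\dots,x_n)^T,\qquad e^\circ=\Pi e,\qquad h=\hat\beta-\beta .$$

The residual vector is $\hat e=e^\circ-Xh$. Let $\bar Q_n(u)$ be the empirical $u$-quantile of $S_i(\hat e)/H_m$. For $0<u_1<u_2<1$, the p.i. is

$$\sum_{j=n+1}^{n+m}(\hat\beta_0+x_j^T\hat\beta)+\big[H_m\bar Q_n(u_1),\,H_m\bar Q_n(u_2)\big]. \tag{2.1}$$

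The scale $H_m$ cancels from (2.1). As usual for this method, the future covariates are supplied to the forecaster.

## 3. Asymptotic results without covariates

### 3.1. Linear process

**(L)** We have $e_j=\sum_{l\ge0}a_l\epsilon_{j-l}$, where the $\epsilon_k$ are i.i.d. with mean zero and a Lipschitz density. One of two tail conditions holds.

- *Light tails:* $E\epsilon_0^2<\infty$. Put $q=2$ and $c_m=\sqrt m$.
- *Heavy tails:* $\epsilon_0$ is in the domain of attraction of an $\alpha$-stable law, $1<\alpha<2$. Fix $q\in(1,\alpha)$ and put $c_m=\inf\{x:P(|\epsilon_0|>x)\le1/m\}$.

One of two memory conditions holds.

- *SRD:* $\sum|a_l|<\infty$ and $\sum a_l\ne0$.
- *LRD:* $a_l=l^{-\gamma}\ell(l)$ for $l\ge1$, with $\ell$ slowly varying and $1/q<\gamma<1$.

With $\bar a_k=\sum_{l<k}|a_l|$, define

$$H_m=c_m\bar a_m,\qquad \rho_n=(m/n)^{1-1/q}\,\bar a_n/\bar a_m .$$

### 3.2. Non-linear process

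Let $e_j=g(\epsilon_j,\epsilon_{j-1},\dots)$ with i.i.d. innovations. Following Wu (2005), let $\delta_{j,q}$ be the $L^q$ norm of the change in $e_j$ when $\epsilon_0$ is resampled. Put $\Theta_{m,q}=\sum_{j\ge m}\delta_{j,q}$.

**(N)** For some $q\ge4$, we have $\|e_0\|_q<\infty$, $Ee_0=0$, $\sum j^2\delta_{j,q}<\infty$ and $\varsigma^2=\sum_{j\in\mathbb Z}Ee_0e_j>0$.

Put $d_m=0$ if $F_m''$ exists and is bounded uniformly in large $m$, and $d_m=m^{-1/2}$ otherwise. Define

$$H_m=\sqrt m,\qquad \rho_n=\sqrt{m/n}+d_m+m^{-q/4}+\Theta_{m,q}^{q/(q+1)} .$$

### 3.3. Quantile consistency

In every case $\rho_n\ge\sqrt{m/n}$, and $\rho_n\to0$ when $m\to\infty$ and $m/n\to0$. We need convergence that tolerates a small perturbation of each rolling sum. For weights $\pi_k\ge0$ with $\sum_{k\in\mathbb Z}\pi_k\le1$, define the seminorm

$$W_i(v)=|v_{B_i}|+\sum_k\pi_k|v_{B_{i+k}}| .$$

**Theorem 3.1.** *[Quantile consistency for the errors] Assume (L) or (N), $m\to\infty$ and $m/n\to0$. There is a tight sequence of distribution functions $F$ with the following properties.*

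- *$\sup|F-F_m|=O(\rho_n)$. Uniformly in large $m$, $F'$ and $F''$ are bounded, and $F'$ is bounded away from zero on each compact set.*
- *For any $\vartheta\in[0,1]$ and any weights $\pi$, both possibly depending on $n$, and for both signs,*

$$\sup_x\frac{\big|\operatorname{av}_i\mathbf 1\{S_i(e^\circ)\pm\vartheta W_i(e^\circ)\le H_mx\}-F(x)\big|}{1+x^2}=O_P(\rho_n+\vartheta). \tag{3.1}$$

*In particular, $\hat Q_n(u)-\tilde Q(u)=O_P(\rho_n)$ for fixed $0<u<1$.*

The order $\sqrt{m/n}$ under weak dependence is familiar from subsampling (Politis and Romano, 1994). We use Theorem 3.1 as an input to the next section.

## 4. Asymptotic results in presence of covariates

### 4.1. Conditions on the covariates

Fix $K\ge1$. The design, $p$, $s$ and $\beta$ may depend on $n$.

**(X1)** $x_j=\mu_j+z_j$, where $\mu_j$ is deterministic and $z_j=\sum_{l\ge0}A_l\xi_{j-l}$. The $p\times p$ matrices $A_l$ satisfy $\sum_l(1+l)^{1/2}\|A_l\|\le K$.

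**(X2)** The coordinates of the $\xi_k$ are i.i.d., independent of the errors, with mean zero and variance one. Their density $f$ is positive on an open interval and zero elsewhere. On that interval the Stein kernel is bounded:

$$\tau(x)=\frac1{f(x)}\int_x^\infty yf(y)\,dy\le K .$$

**(X3)** $K^{-1}|v|^2\le E|Xv|^2/n\le K|v|^2$ on the cone $\mathcal C=\{v:|v|_1\le25K\sqrt s\,|v|\}$.

Condition (X2) holds for standardized Gaussian, uniform and beta laws, and for finite Gaussian mixtures. Condition (X3) is a population restricted eigenvalue condition. Fixed designs correspond to $A_l=0$.

Let $\mu_j^\circ$ be the rows of $\Pi(\mu_1,\dots,\mu_n)^T$. We call $\sigma>0$ a *noise level* if

$$|e^\circ|\le\sigma\sqrt n,\qquad \Big|\sum_{j=1}^ne_j\mu_j^\circ\Big|_\infty\le\sigma\sqrt{nL}. \tag{4.1}$$

We call the covariates *stationary* if $\mu_j=0$, or if $\mu_j$ is constant and an intercept is fitted. The second inequality is then void. The first holds with probability tending to one in these cases:

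- the variance is finite and $\sigma$ is a constant larger than $\|e_0\|_2$;
- the tails are heavy and $\sigma=c_nn^{-1/2}\log n$ (see Section A.5).

Throughout, $\lambda=C_\lambda\sigma\sqrt{L/n}$. For a scale $H>0$, put

$$\eta=\frac{sL}n,\qquad \theta=\frac{s\sqrt L}n,\qquad r^2=\frac{m\sigma^2\eta}{H^2},$$

$$T_m=\sum_{l>m}\|A_l\|,\qquad \nu=\frac{s\lambda}H\max_{m\le i\le n}\Big|\sum_{j\in B_i}\mu_j^\circ\Big|_\infty .$$

Always $T_m\le Km^{-1/2}$, and $T_m$ decays geometrically for uniformly stable vector ARMA covariates. The term $\nu$ vanishes for stationary covariates. It also vanishes for seasonal terms that sum to zero over a period dividing $m$ and $n$. From now on, $W_i$ uses the weights

$$\pi_k=K^{-2}(1+|k|)^{1/2}\sum_{l-l'=k}\|A_l\|\|A_{l'}\| .$$

### 4.2. A comparison inequality

The next result compares in-sample residual sums with out-of-sample errors. It treats the error vector as fixed, so it needs no model for the errors. Let $Z^*$ be a copy of $z_1+\dots+z_m$ independent of the data, and let $E^*$ integrate over $Z^*$ only.

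**Theorem 4.1.** *[Comparison inequality] There are constants $C_\lambda,C_0,\eta_0>0$, depending only on $K$, such that the following holds. Assume (X1)–(X3) and $\eta\le\eta_0$. Fix $e\in\mathbb R^n$, a noise level $\sigma$ and a scale $H$. Let $F$ be a $K'$-Lipschitz distribution function, and suppose $r\le K'$. Let*

$$\kappa=\theta+\sqrt{m/n}+T_m,\qquad \omega\ge\kappa+(r\kappa)^{2/3}+\nu .$$

*Suppose that, for both signs and all $x$,*

$$\big|\operatorname{av}_i\mathbf 1\{S_i(e^\circ)\pm C_0\theta W_i(e^\circ)\le Hx\}-F(x)\big|\le\omega(1+x^2). \tag{4.2}$$

*Put $F^*(t)=E^*F(t+h^TZ^*/H)$. Then there is a random variable $\hat c\in[0,Cs/n]$ such that, for all $t$,*

$$E\big|\operatorname{av}_i\mathbf 1\{(1+\hat c)S_i(\hat e)\le Ht\}-F^*(t)\big|\le C\omega(1+t^2), \tag{4.3}$$

*where $C$ depends only on $K$ and $K'$.*

**Remark.** Suppose only that $\operatorname{av}_iW_i(e^\circ)=O_P(H)$. By Markov's inequality, the perturbation in (4.2) adds at most $O_P(\sqrt\theta)$ to the order of $\omega$. The theorem then transfers any uniform convergence result for rolling error sums, with a Lipschitz limit, to the residuals.

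### 4.3. Quantile consistency and coverage

In this subsection $H=H_m$, and we assume:

- (X1)–(X3), and (L) or (N);
- $m\to\infty$, $m/n\to0$ and $sL\le\eta_0n$;
- $\sigma=\sigma_n$ is deterministic, and (4.1) holds with probability tending to one.

**Theorem 4.2.** *[Horizon-free quantile consistency for LASSO] If $r+\nu\to0$, then for fixed $0<u<1$,*

$$\bar Q_n(u)-\tilde Q(u)=O_P\Big(\rho_n+\frac{s\sqrt L}n+\frac{m\sigma^2}{H_m^2}\,\frac{sL}n+T_m+\nu\Big). \tag{4.4}$$

*For stationary covariates with $T_m=O(\rho_n)$, and $\sigma$ chosen as in Section 4.1, the rate is as follows. Slowly varying factors are omitted in the last three cases.*

- *Light-tailed (SRD):* $\ \sqrt{m/n}+sL/n$.
- *Non-linear (N):* $\ \rho_n+sL/n$.
- *Light-tailed (LRD):* $\ (m/n)^{\gamma-1/2}+s\sqrt L/n+m^{2\gamma-2}sL/n$.
- *Heavy-tailed (SRD):* $\ (m/n)^{1-1/q}+(n/m)^{2/\alpha-1}sL/n$.
- *Heavy-tailed (LRD):* $\ (m/n)^{\gamma-1/q}+s\sqrt L/n+m^{2\gamma-2}(n/m)^{2/\alpha-1}sL/n$.

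The distribution $F^*$ in (4.3) includes the estimation error. The interval can therefore be valid even when $r$ does not vanish.

**Theorem 4.3.** *[Coverage] Let the covariates be stationary. Suppose either that $r\to0$, or that the errors have finite variance and $\sigma$ is constant. Then the probability that (2.1) contains $y_{n+1}+\dots+y_{n+m}$ tends to $u_2-u_1$.*

### 4.4. Sharpness

Take $x_j$ i.i.d. $N(0,\mathrm{Id}_p)$, independent errors $e_j$ i.i.d. $N(0,\varsigma^2)$, and $H_m=\sqrt m$. Then $\tilde Q(u)=\varsigma\Phi^{-1}(u)$. The following bound adapts the known lower bound for noise estimation in sparse regression (Verzelen and Gassiat, 2018).

**Proposition 4.4.** *Let $u\ne1/2$, $p\ge\max(n,s^3)$ and $s\log p\le n$. For every sequence of estimators $Q_n$ and every horizon,*

$$\liminf_{n\to\infty}\ \sup_{|\beta|_0\le s,\ 1/2\le\varsigma^2\le1}P\Big(|Q_n-\tilde Q(u)|\ge|\Phi^{-1}(u)|\frac{s\log p}{48n}\Big)\ge\frac12 .$$

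Theorem 4.2 holds along every sequence of these parameters, after rescaling by $\varsigma$. In this range, therefore, the rate $\sqrt{m/n}$ is uniformly attainable if and only if $s\log p=O(\sqrt{mn})$. Uniform consistency is possible if and only if $s\log p=o(n)$. The LASSO residual quantile reaches both thresholds.

**Remark.** The term $\nu$ cannot be dropped from (4.4). Take $p=s=1$, $x_j=1$, no intercept and $\beta=\lambda/2$. On (4.1) we have $\hat\beta=0$, so $\bar Q_n(u)=\hat Q_n(u)+\nu/2$.

## 5. Discussion

With short-memory covariates, fitting the LASSO has two leading effects on the rolling sums. It shrinks them by a common factor $1-O(s/n)$, and it adds centered noise that is almost independent of the fit. The noise moves the quantiles only to second order. Noise with the same law enters the future forecast error, which explains Theorem 4.3.

Sharpness is established only for the sparsity term with light tails and short memory. For non-linear errors we verify (4.2) only under (N). We do not treat long-memory covariates, lagged responses or a cross-validated penalty, and we claim no improvement in the first-order term $\nu$ for purely deterministic designs.

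## References

Barber, R. F. and A. Pananjady (2025). Predictive inference for time series: why is split conformal effective despite temporal dependence? arXiv:2510.02471.

Bellec, P. C. and Y. Shen (2022). Derivatives and residual distribution of regularized M-estimators with application to adaptive tuning. *Conference on Learning Theory*. arXiv:2107.05143.

Bellec, P. C. and C.-H. Zhang (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist. 49*(4).

Bickel, P. J., Y. Ritov, and A. B. Tsybakov (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist. 37*(4), 1705–1732.

Cacoullos, T. (1982). On upper and lower bounds for the variance of a function of a random variable. *Ann. Probab. 10*, 799–809.

Chatterjee, A., S. Gupta, and S. N. Lahiri (2015). On the residual empirical process based on the ALASSO in high dimensions and its functional oracle property. *J. Econometrics 186*, 317–324.

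El Karoui, N., D. Bean, P. J. Bickel, C. Lim, and B. Yu (2013). On robust regression with high-dimensional predictors. *Proc. Natl. Acad. Sci. USA 110*, 14557–14562.

He, S. and Y. Yang (2026). Conformal prediction for multi-step forecasting: conditional coverage and sharp score calibration rates. arXiv:2611.12004.

Jiang, H., R. F. Barber, A. Pananjady, and Y. Xie (2026). Leave a window out: modifying the jackknife for predictive inference in time series. arXiv:2605.30292.

Jirak, M. (2016). Berry–Esseen theorems under weak dependence. *Ann. Probab. 44*(3), 2024–2063.

Karmakar, S., M. Chudý, and W. B. Wu. Prediction intervals in high-dimensional regression. Manuscript.

Karmakar, S., M. Chudý, and W. B. Wu (2022). Long-term prediction intervals with many covariates. *J. Time Ser. Anal. 43*. arXiv:2012.08223.

Politis, D. N. and J. P. Romano (1994). Large sample confidence regions based on subsamples under minimal assumptions. *Ann. Statist. 22*, 2031–2050.

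Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Verzelen, N. and E. Gassiat (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli 24*, 3683–3710.

Wu, W. B. (2005). Nonlinear system theory: another look at dependence. *Proc. Natl. Acad. Sci. USA 102*(40), 14150–14154.

Zhai, P. S., M. Cheng, and W. B. Wu (2026). Valid and efficient split conformal regression for time series. arXiv:2609.33866.

Zhou, Z., Z. Xu, and W. B. Wu (2010). Long-term prediction intervals of time series. *IEEE Trans. Inform. Theory 56*(3), 1436–1446.

## Appendix A - Proofs

In Sections A.2–A.4 the error vector is fixed, and we write $e$ for $e^\circ$. We also rescale the response so that $H=1$, which gives $r^2=m\sigma^2\eta$. In Sections A.1–A.3, the constants $c,C$ depend only on $K$.

### A.1. Integration by parts

Part (b) of the next lemma is classical (Cacoullos, 1982). Part (c) is a Stein-kernel form of the second-order Stein inequality.

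**Lemma A.1.** *Let $\zeta$ be a finite vector of independent variables distributed as in (X2). Let the function $g$ and the vector field $\psi$ be bounded and Lipschitz. Put $\mathcal D_ag=\zeta_ag-\tau(\zeta_a)\partial_ag$. Then $E\tau(\zeta_a)=1$, and:*

*(a) $E\exp(t\zeta_a)\le\exp(Kt^2/2)$;*

*(b) $\operatorname{Var}g\le KE|\nabla g|^2$;*

*(c) $E(\sum_a\mathcal D_a\psi_a)^2\le CE(|\psi|^2+\|\nabla\psi\|_F^2)$.*

*Proof.* Fubini's theorem gives $E\zeta_ag=E\tau(\zeta_a)\partial_ag$ whenever $g$ is absolutely continuous in $\zeta_a$ and both sides are absolutely integrable. Taking $g=\zeta_a$ gives $E\tau=1$.

(a) For $t>0$, the function $\varphi_R(t)=E\exp\{t(\zeta_a\wedge R)\}$ satisfies $\varphi_R'\le Kt\varphi_R$. Integrate and let $R\to\infty$. Then repeat for $-\zeta_a$.

(b) In one dimension, put $k(x,y)=\operatorname{Cov}(\mathbf 1\{\zeta>x\},\mathbf 1\{\zeta>y\})\ge0$. Then

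$$\operatorname{Var}g=\iint k(x,y)g'(x)g'(y)\,dx\,dy,\qquad \int k(x,y)\,dy=\tau(x)f(x).$$

Cauchy–Schwarz gives $\operatorname{Var}g\le E\tau g'^2$. The Efron–Stein inequality gives the general case.

(c) By mollification we may assume that $\psi$ is smooth. For $a\ne b$, integration by parts in $\zeta_a$ and then in $\zeta_b$ gives

$$E(\mathcal D_a\psi_a)(\mathcal D_b\psi_b)=E\,\tau(\zeta_a)\tau(\zeta_b)\,\partial_a\psi_b\,\partial_b\psi_a .$$

These terms sum to at most $K^2E\|\nabla\psi\|_F^2$. For the diagonal terms,

$$E\zeta_a^2\psi_a^2=E\tau(\zeta_a)(\psi_a^2+2\zeta_a\psi_a\partial_a\psi_a)\le KE\psi_a^2+\tfrac12E\zeta_a^2\psi_a^2+2K^2E(\partial_a\psi_a)^2 .$$

Hence $E(\mathcal D_a\psi_a)^2\le CE\{\psi_a^2+(\partial_a\psi_a)^2\}$. □

### A.2. The LASSO as a function of the design

For any $n\times p$ matrix $X$ with rows $X_j^T$, let $h$ minimize $|e-Xh|^2/n+2\lambda|\beta+h|_1$, and put $\hat e=e-Xh$. Define

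$$\mathcal G=\Big\{X:\ \frac{|v|^2}{2K}\le\frac{|Xv|^2}n\le2K|v|^2\text{ on }\mathcal C,\quad |X^Te|_\infty\le\frac{n\lambda}4\Big\}.$$

We also write $\mathcal G$ for the event that the design lies in this set. Let $\mathcal G_1$ be the set of matrices at Frobenius distance less than one from $\mathcal G$. We take $C_\lambda\ge4$ and $\eta_0$ small, which forces $n$ to be large. On $\mathcal G_1$, the defining inequalities then hold with $4K$ in place of $2K$ and $n\lambda/2$ in place of $n\lambda/4$.

Let $\hat{\mathcal S}$ be the support of $\beta+h$. Let $G$ be $(X_{\hat{\mathcal S}}^TX_{\hat{\mathcal S}})^{-1}$, padded with zeros to size $p\times p$.

**Lemma A.2.** *For large $C_\lambda$ and small $\eta_0$, we have $P(\mathcal G^c)\le C\exp(-2L)$. On $\mathcal G_1$ the minimizer is unique, and*

$$|h|^2+|Xh|^2/n\le C\sigma^2\eta,\qquad |h|_1\le Cs\lambda,\qquad |\hat e|^2\le Cn\sigma^2, \tag{A.1}$$

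$$\|G\|\le C/n,\qquad \|G\|_F\le C\sqrt s/n,\qquad \sum_j|GX_j|^2=\operatorname{tr}G\le Cs/n. \tag{A.2}$$

*Along a line $X+tV$ within $\mathcal G_1$, $h$ is continuous. Except at finitely many points, its derivative is $G(V^T\hat e-X^TVh)$.*

*Proof.* By Lemma A.1(a), the random part of each entry of $X^Te$ is sub-Gaussian with variance proxy $Cn\sigma^2$. With (4.1) and a union bound, this handles the last condition in $\mathcal G$.

Let $v$ be a $2s$-sparse unit vector. The mean of $Xv$ has squared norm at most $Kn$. Its random part is a linear image of $\xi$, under a map of rank at most $n$ and norm at most $K$. The Hanson–Wright inequality (Vershynin, 2018, Theorem 6.2.1) and the sub-Gaussian bound for the cross term give

$$P(|v^T\Xi v|>t)\le4\exp(-cnt^2),\qquad \Xi=(X^TX-EX^TX)/n,\quad 0<t\le1 .$$

Take $1/4$-nets of the sparse unit spheres. Outside an event of probability $4(9p)^{2s}\exp(-cnt^2)$, all principal submatrices of $\Xi$ of size at most $2s$ have norm at most $2t$.

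Split $v\in\mathcal C$ into groups of $s$ coordinates, in decreasing order of magnitude. The norms of the groups sum to at most $|v|+|v|_1/\sqrt s$. Thus $|v^T\Xi v|\le2t(1+25K)^2|v|^2$. Choosing $t$ small, and then $\eta_0$ small, proves the probability bound.

Now let $X\in\mathcal G_1$, and let $\mathcal S$ be the support of $\beta$. As in Bickel et al. (2009), comparison with $h=0$ gives

$$|Xh|^2/n\le3\lambda|h_{\mathcal S}|_1-\lambda|h_{\mathcal S^c}|_1 .$$

Therefore $|h|_1\le4\sqrt s|h|$, $|h|\le12K\lambda\sqrt s$ and $|Xh|^2\le36Kns\lambda^2$. This proves (A.1).

All minimizers have the same residual. Their supports lie in the set of coordinates $a$ with $|(X^T\hat e)_a|=n\lambda$. At these coordinates $|(X^TXh)_a|\ge n\lambda/2$. Any $k\le625K^2s$ of them satisfy

$$kn^2\lambda^2/4\le4Kn|Xh|^2\le144K^2n^2s\lambda^2 .$$

So the set has at most $576K^2s$ elements. Vectors supported on it lie in $\mathcal C$, which gives uniqueness and (A.2).

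Uniqueness and boundedness imply continuity. Along a line, each support and sign pattern that occurs determines a rational function of $t$, through the equations

$$X_{\hat{\mathcal S}}^T(e-Xh)=n\lambda\operatorname{sign}(\beta+h)_{\hat{\mathcal S}} .$$

There are finitely many such functions, and two distinct ones agree at finitely many points. Away from these points and the poles, continuity forces $h$ to agree locally with the function for its own pattern. Differentiating the equations gives the formula. □

Put $\chi=(1-\operatorname{dist}(X,\mathcal G))_+$ and $\bar h=\chi h$. By the lemma, $\bar h$ is a bounded Lipschitz function of $X$. Let $J_k=\partial\bar h/\partial\xi_k$, which exists almost surely. The partial derivatives of $\chi$ vanish almost surely on $\mathcal G$, where $\chi$ is maximal. Since $\Pi\hat e=\hat e$ and $\Pi X=X$, we have almost surely on $\mathcal G$

$$J_k=\sum_{l\ge0}G(\hat e_{k+l}\mathrm{Id}-X_{k+l}h^T)A_l. \tag{A.3}$$

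On $\mathcal G_1\setminus\mathcal G$, the right side is multiplied by $\chi$, and the term $h\,\partial\chi/\partial\xi_k$ is added. The map $\xi\mapsto X$ is $K$-Lipschitz, so $|\nabla_\xi\chi|\le K$. Young's convolution inequality and (A.1)–(A.2) now give

$$\sum_k\|J_k\|_F^2\le C\sigma^2\frac sn(1+L\mathbf 1_{\mathcal G^c}),\qquad \sum_kE\|J_k\|_F^2\le C\sigma^2\frac sn. \tag{A.4}$$

### A.3. Leaving out a window

Set $A_l=0$ for $l<0$. For a finite interval $B$, put

$$M_{B,k}=\sum_{j\in B}A_{j-k},\qquad Z_B=\sum_{j\in B}z_j=\sum_kM_{B,k}\xi_k .$$

Then $\sum_k\|M_{B,k}\|^2\le K^2|B|$. Let $I_i=\{i-2m+1,\dots,i\}$. Let $E_i$ and $P_i$ integrate over $(\xi_k)_{k\in I_i}$ only. Define

$$h^{(i)}=E_i\bar h,\qquad Z_i=\sum_{k\in I_i}M_{B_i,k}\xi_k,\qquad U_i=Z_i^Th^{(i)} .$$

The vectors $Z_i$ and $h^{(i)}$ are independent. With $A=\sum_lA_l$, set $\hat c=\operatorname{tr}(A^TGA)$ on $\mathcal G$ and $\hat c=0$ elsewhere. By (A.2), $0\le\hat c\le Cs/n$.

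**Lemma A.3.** *There are variables $R_i\ge0$ such that, almost surely on $\mathcal G$,*

$$|(1+\hat c)S_i(\hat e)-S_i(e)+U_i|\le C_0\theta W_i(e)+C\nu+R_i .$$

*Moreover,*

$$\operatorname{av}_iER_i^2\mathbf 1_{\mathcal G}\le Cr^2\kappa^2,\qquad m\operatorname{av}_iE|\bar h-h^{(i)}|^2\le Cr^2m/n. \tag{A.5}$$

*Proof. Step 1: integration by parts.* Let $\tau_k$ be the diagonal matrix with entries $\tau(\xi_{ka})$. For a set $I$ of times, put

$$b_{B,I}=\sum_{k\in I}\operatorname{tr}(\tau_kM_{B,k}^TJ_k),\qquad b_B=b_{B,\mathbb Z}.$$

Apply Lemma A.1(c) to the field $(M_{B,k}^T\bar h)_{k\in I}$, conditionally on the other innovations. By (A.1) and (A.4),

$$E\Big(\sum_{k\in I}\xi_k^TM_{B,k}^T\bar h-b_{B,I}\Big)^2\le C\sigma^2\eta\sum_{k\in I}\|M_{B,k}\|^2. \tag{A.6}$$

The series converge absolutely, so Fatou's lemma extends this to infinite $I$. For $B=B_i$ and $I=(-\infty,i-2m]$, the last sum is at most $mT_m^2$. The bound is then $Cr^2T_m^2$.

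On $I_i$, use instead the field $(M_{B_i,k}^T(\bar h-h^{(i)}))_{k\in I_i}$. Lemma A.1(b) and (c) give

$$mE|\bar h-h^{(i)}|^2+E(Z_i^T\bar h-U_i-b_{B_i,I_i})^2\le Cm\sum_{k\in I_i}E\|J_k\|_F^2 .$$

Each $k$ lies in at most $2m$ of the windows $I_i$. By (A.4), the right side averages to at most $Cr^2m/n$. This proves the second part of (A.5), and also

$$\operatorname{av}_iE(Z_{B_i}^T\bar h-U_i-b_{B_i})^2\le Cr^2\kappa^2. \tag{A.7}$$

*Step 2: the trace term.* On $\mathcal G$, (A.3) gives

$$b_B=\sum_{l,l'\ge0}\ \sum_{k\in B-l'}\operatorname{tr}\big\{\tau_kA_{l'}^TG(\hat e_{k+l}\mathrm{Id}-X_{k+l}h^T)A_l\big\}. \tag{A.8}$$

Define

$$\Lambda_B=\sup_{|g|\le1,\ |g|_1\le\sqrt s}\Big[\sum_{k\in B}\Big(\sum_a(\tau(\xi_{ka})-1)g_a\Big)^2\Big]^{1/2}.$$

Writing $B'=B+l-l'$, we claim that

$$\begin{aligned}\Big|b_B-\hat c\sum_{j\in B}\hat e_j\Big|\le C\sum_{l,l'}\|A_l\|\|A_{l'}\|\Big[&\frac sn\sqrt{|l-l'|}\,(|\hat e_B|+|\hat e_{B'}|)+\frac{\sqrt s}n\Lambda_{B-l'}|\hat e_{B'}|\\&+|h|\Big(|B|\sum_{j\in B'}|GX_j|^2\Big)^{1/2}\Big].\end{aligned} \tag{A.9}$$

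To see this, write $\tau_k=\mathrm{Id}+(\tau_k-\mathrm{Id})$ in the terms of (A.8) that contain $\hat e$.

- The identity contributes $\operatorname{tr}(A_{l'}^TGA_l)\sum_{j\in B'}\hat e_j$. Replacing $B'$ by $B$ costs the first term in the bracket, because each set difference has at most $|l-l'|$ elements. The traces sum to $\hat c$.
- The diagonal of $A_{l'}^TGA_l$ has $\ell_1$ norm at most $\|A_l\|\|A_{l'}\|\operatorname{tr}G$. Its Euclidean norm is at most $\|A_l\|\|A_{l'}\|\|G\|_F$. By (A.2) and Cauchy–Schwarz in $k$, the part with $\tau_k-\mathrm{Id}$ gives the second term.
- Each term containing $h$ is at most $K\|A_l\|\|A_{l'}\||h||GX_{k+l}|$ in absolute value. This gives the third term.

The variables $\tau(\xi_{ka})-1$ are independent, centered and bounded. The sub-Gaussian Chevet inequality (Vershynin, 2018, Theorem 8.7.1) gives $E\Lambda_B\le C(\sqrt{|B|}+\sqrt{sL})$. Also, $\Lambda_B$ is a convex $1$-Lipschitz function of these variables. Talagrand's inequality (ibid., Theorem 5.2.16) gives $P(\Lambda_B>E\Lambda_B+x)\le2\exp(-cx^2)$. By a union bound and $L\ge\log n$, for each $l'$,

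$$\max_{m\le i\le n}\Lambda_{B_i-l'}\le C\sqrt{sL}+\Lambda'_{l'},\qquad E(\Lambda'_{l'})^2\le Cm .$$

*Step 3: averaging.* For every $v\in\mathbb R^n$ and every shift $k$, we have $\operatorname{av}_i|v_{B_{i+k}}|^2\le2(m/n)|v|^2$.

Take $B=B_i$ in (A.9). The first term, and the part of the second that comes from $C\sqrt{sL}$, total at most

$$C_0\theta W_i(\hat e)\le C_0\theta W_i(e)+C_0\theta W_i(Xh).$$

This fixes $C_0$. Three remainders are left: $C_0\theta W_i(Xh)$, the part containing $\Lambda'_{l'}$, and the third term. By Minkowski's inequality in $(l,l')$, their averaged second moments on $\mathcal G$ are at most constant multiples of

$$\theta^2\frac mn\,n\sigma^2\eta,\qquad \frac s{n^2}\,m\,\frac mn\,n\sigma^2,\qquad \sigma^2\eta\,m\,\frac mn\,\frac sn,$$

respectively. Each is at most $r^2\kappa^2$.

Finally,

$$S_i(\hat e)=S_i(e)-Z_{B_i}^Th-\sum_{j\in B_i}h^T\mu_j^\circ+\frac mnZ_{[1,n]}^Th ,$$

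where the last term is present only with an intercept. The sum over $B_i$ is at most $C\nu$ in absolute value, by (A.1). With an intercept, $\sum_j\hat e_j=0$. Then (A.6) and (A.9), with $B=[1,n]$ and $E\Lambda_B^2\le Cn$, give

$$E\Big(\frac mnZ_{[1,n]}^Th\Big)^2\mathbf 1_{\mathcal G}\le C\frac{m^2}{n^2}\,n\sigma^2\eta=Cr^2\frac mn. \tag{A.10}$$

Together with (A.7), these bounds prove the lemma. □

### A.4. Proof of Theorem 4.1

We may assume $\omega\le1$. Note that $r^2\kappa^2\le\omega^3$. Put $\Omega=\omega(1+t^2)$, and let $\check F(t)$ be the average in (4.3). We first bound $(\check F(t)-F^*(t))_+$.

Set $w_i=S_i(e)-C_0\theta W_i(e)$ and $t'=t+C\omega$. Let $\phi$ be a non-increasing $C^1$ function that equals one up to $t'$ and zero from $t'+\omega$, with $|\phi'|\le2/\omega$. By Lemma A.3 and Chebyshev's inequality,

$$E\big(\check F(t)-\operatorname{av}_i\phi(w_i-U_i)\big)_+\le Cr^2\kappa^2/\omega^2+P(\mathcal G^c)\le C\omega. \tag{A.11}$$

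*Step 1: conditional means.* Let $\Psi(x)=\operatorname{av}_iP_i(w_i-U_i\le x)$. We claim that

$$E|\Psi(x)-F^*(t)|\le C\Omega\qquad\text{for }x\in\{t',t'+\omega\}. \tag{A.12}$$

Generate $Z^*$ from independent innovations, and let $Z^{**}$ be the part due to the latest $2m$ of them. Then $P_i(w_i-U_i\le x)=P^*(w_i-Z^{**T}h^{(i)}\le x)$, and

$$E^*(Z^{**T}h^{(i)}-Z^{*T}\bar h)^2\le Cm|h^{(i)}-\bar h|^2+Cr^2T_m^2 .$$

By (A.5), the right side has averaged expectation at most $C\omega^3$. Let $F_w$ be the empirical distribution function of the $w_i$. Up to errors of expectation $C\omega$, the quantity $\Psi(x)$ lies between the two values $E^*F_w(x\pm\omega+Z^{*T}\bar h)$.

We have $E^*(Z^{*T}\bar h)^2\le Cr^2$. By (4.2) and the Lipschitz property, both values are within $C\Omega$ of $E^*F(t+Z^{*T}\bar h)$. On $\mathcal G$ this equals $F^*(t)$, which proves (A.12).

Let $\mathcal A_i=\{t'<w_i-U_i\le t'+\omega\}$. It follows from (A.12) that

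$$E|\operatorname{av}_iE_i\phi(w_i-U_i)-F^*(t)|\le C\Omega,\qquad \operatorname{av}_iP(\mathcal A_i)\le C\Omega. \tag{A.13}$$

*Step 2: fluctuations.* Put $\Delta_i=\phi(w_i-U_i)-E_i\phi(w_i-U_i)$. The operators $E_i$ commute, and $E_i\Delta_i=0$. Hence

$$E\Delta_i\Delta_j=E(\Delta_i-E_j\Delta_i)(\Delta_j-E_i\Delta_j).$$

Within one residue class of indices modulo $2m$, the windows $I_i$ are disjoint. Summing over such a class and using Lemma A.1(b),

$$E\Big(\sum_i\Delta_i\Big)^2\le\sum_i\Big(1+\sum_{j\ne i}E(\Delta_i-E_j\Delta_i)^2\Big)\le\sum_i\Big(1+K\sum_{k\notin I_i}E\Big|\frac{\partial\Delta_i}{\partial\xi_k}\Big|^2\Big).$$

For $k\notin I_i$, the derivative is $E_iV_k-V_k$, where $V_k=\phi'(w_i-U_i)Z_i^TE_iJ_k$. Therefore

$$\sum_{k\notin I_i}E\Big|\frac{\partial\Delta_i}{\partial\xi_k}\Big|^2\le\frac4{\omega^2}E\big[\mathbf 1_{\mathcal A_i}Z_i^TN_iZ_i\big],\qquad N_i=\sum_{k\notin I_i}(E_iJ_k)(E_iJ_k)^T .$$

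The matrix $N_i$ depends only on innovations outside $I_i$. By (A.4), its trace is at most $C\sigma^2(s/n)\{1+LP_i(\mathcal G^c)\}$.

For a unit vector $v$, the variable $v^TZ_i$ is sub-Gaussian with variance proxy $Cm$. Truncating its square at $CmL$ gives

$$E_i\mathbf 1_{\mathcal A_i}(v^TZ_i)^2\le Cm\{LP_i(\mathcal A_i)+\exp(-L)\}.$$

Apply this to the eigenvectors of $N_i$. Since $LP(\mathcal G^c)\le C/n$, we obtain

$$E\mathbf 1_{\mathcal A_i}Z_i^TN_iZ_i\le Cr^2\{P(\mathcal A_i)+1/n\}.$$

Combine the $2m$ classes by Cauchy–Schwarz. By (A.13), $m/n\le\omega^2$ and $r^2m/n\le\omega^3$,

$$E(\operatorname{av}_i\Delta_i)^2\le C\frac mn\Big(1+\frac{r^2\Omega}{\omega^2}\Big)\le C\Omega^2 .$$

With (A.11) and (A.13), this gives $E(\check F(t)-F^*(t))_+\le C\Omega$.

For the negative part, take $w_i=S_i(e)+C_0\theta W_i(e)$ and $t'=t-C\omega$. Then (A.11) holds with the difference reversed, and both steps are unchanged. □

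### A.5. Proof of Theorem 3.1

Constants may now depend on the law of the errors. We first treat $e^\circ=e$.

**Linear errors.** *Step 1: moments.* Partition $\mathbb Z$ into consecutive blocks $I$ of a large length $k$. For deterministic vectors $v_j$, symmetrization and $q\le2$ give

$$E\Big|\sum_jv_j\epsilon_j\Big|^q\le CE\Big(\sum_j|v_j|^2\epsilon_j^2\Big)^{q/2}\le Cc_k^q\sum_I\max_{j\in I}|v_j|^q. \tag{A.14}$$

The last step uses $E(\sum_{j=1}^k\epsilon_j^2)^{q/2}\le Cc_k^q$. For heavy tails, this follows by truncating at $c_k$ and applying Karamata's theorem. We also have

$$\sum_{j\ge0}(\bar a_{(j+1)k}-\bar a_{jk})^q\le C\bar a_k^q. \tag{A.15}$$

This is immediate under SRD. Under LRD, Potter's bound shows that for $j\ge1$ the $j$th increment is at most $Cj^{-\gamma'}\bar a_k$, with $1/q<\gamma'<\gamma$. Consequently, for intervals $B$ of length at most $k$,

$$\Big\|\sum_{j\in B}e_j\Big\|_q+\big\||e_B|\big\|_q\le CH_k. \tag{A.16}$$

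The same bound holds if some innovations are replaced by zero. In particular, $(F_m)$ is tight.

We also get $|e|=O_P(c_n)$, as used in Section 4.1. Under SRD this is (A.16). Under LRD, apply (A.14) with $k=n$. The Euclidean norms of the coefficient vectors are bounded on the three nearest blocks. On the $j$th earlier block they are at most $C\sqrt n\,a_nj^{-\gamma'}$, and $\sqrt n\,a_n\to0$.

*Step 2: smoothness.* Let $\varphi$ be the characteristic function of $\epsilon_0$, and $f_\epsilon$ its density. Then

$$2|\varphi(v)|\le\int|f_\epsilon(x+\pi/v)-f_\epsilon(x)|\,dx\le C|v|^{-1/2}$$

for large $|v|$, by splitting the integral at $|x|=|v|^{1/2}$.

The function $1-|\varphi|^2$ varies regularly at zero with index greater than one, and $m(1-|\varphi(1/c_m)|^2)$ has a positive limit. For a small $\delta>0$, Potter's bound gives $|\varphi(v/c_m)|^m\le\exp(-c|v|)$ when $1\le|v|\le\delta c_m$. Since $\sup_{|v|\ge\delta}|\varphi(v)|<1$, the range $|v|>\delta c_m$ contributes $o(1)$ to the next integral. Thus, for large $m$,

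$$\int(1+|v|)\,|\varphi(v/c_m)|^{m/5}\,dv\le C .$$

For $m/2\le l<m$, the coefficient of $\epsilon_{i-l}$ in $S_i(e)/H_m$ is $(a_0+\dots+a_l)/H_m$. It has exact order $1/c_m$. By Hölder's inequality and Fourier inversion, any part of $S_i(e)/H_m$ containing at least $m/5$ of these terms has a density that is bounded, with bounded derivative, uniformly in $m$.

Take $F=F_m$. After multiplication by $c_m$, the coefficients above converge uniformly to a non-vanishing continuous function of $l/m$. Their weighted sum therefore converges to a non-degenerate Gaussian or $\alpha$-stable law, whose density is positive everywhere. The densities converge uniformly, by equicontinuity. The rest of $S_i(e)/H_m$ is independent of this sum and tight. Hence $F'$ is uniformly positive on compact sets.

*Step 3: shifted empirical processes.* Let $Y_i$ be $S_i(e)/H_m$, computed from all innovations, from the even ones only, or from the odd ones only. We claim that, uniformly over deterministic shifts $t_i$ and unit intervals $\mathcal I$,

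$$E\sup_{x\in\mathcal I}\big|\operatorname{av}_i[\mathbf 1\{Y_i\le x+t_i\}-P(Y_i\le x+t_i)]\big|\le C\rho_n. \tag{A.17}$$

We use the decomposition into a martingale part and a smooth part from Zhou et al. (2010), but condition a whole window back. Let $Y_i^-$ be the part of $Y_i$ due to innovations up to time $i-m$. Let $\Gamma_i$ be the distribution function of $Y_i-Y_i^-$. By Step 2, $\Gamma_i'$ and $\Gamma_i''$ are uniformly bounded.

Along each residue class modulo $m$, the variables $\mathbf 1\{Y_i\le x+t_i\}-\Gamma_i(x+t_i-Y_i^-)$ are bounded martingale differences. Let $\mathcal M(x)$ be their mean over one class, of size $k\asymp n/m$. Then $\|\mathcal M(x)\|_2\le k^{-1/2}$. An increment of length $d$ has conditional variance at most $Cd$. Rosenthal's inequality gives

$$\|\mathcal M(x+d)-\mathcal M(x)\|_4\le C\sqrt{d/k}\qquad(d\ge1/k).$$

Chain over dyadic grids down to mesh of order $1/k$. Level $j$ contributes at most $C2^{-j/4}k^{-1/2}$. Between grid points, use monotonicity and the bound on $\Gamma_i'$. This yields $E\sup_{\mathcal I}|\mathcal M|\le C\sqrt{m/n}$.

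For the smooth part, let $\mathcal N=\operatorname{av}_i\{g_i(Y_i^-)-Eg_i(Y_i^-)\}$, with the $g_i$ uniformly Lipschitz. Resample the innovations in $(k_0-m,k_0]$, where $k_0\in m\mathbb Z$. By (A.14), the change in $\mathcal N$ has $L^q$ norm at most

$$\frac C{n\bar a_m}\sum_{i=m}^n\ \sum_{|l-i+k_0|<m}|a_l|\le\frac{Cm}{n\bar a_m}\sum_{-k_0<l<2n-k_0}|a_l| ,$$

where $a_l=0$ for $l<0$. This also bounds the corresponding martingale difference of $\mathcal N$. The von Bahr–Esseen inequality and (A.15) give

$$\|\mathcal N\|_q^q\le C\Big(\frac m{n\bar a_m}\Big)^q\frac nm\,\bar a_n^q=C\rho_n^q .$$

Apply this with $g_i=\Gamma_i(x+t_i-\cdot)$ and with $g_i=\Gamma_i'(x+t_i-\cdot)$. The bound $\sup_{\mathcal I}|g|\le\int_{\mathcal I}(|g|+|g'|)$ then completes the proof of (A.17).

*Step 4: the perturbation.* Write $e=e^{(0)}+e^{(1)}$ according to the parity of the innovations. The perturbed and unperturbed indicators in (3.1) can differ only if, for some $\iota\in\{0,1\}$,

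$$|S_i(e)/H_m-x|\le2\vartheta W_i(e^{(\iota)})/H_m .$$

Condition on the innovations of parity $\iota$. The right side and their contribution to $S_i(e)$ become deterministic. Apply (A.17) and the density bound to the other parity. The fraction of such $i$, maximized over $x\in\mathcal I$, has expectation at most

$$C\rho_n+C\vartheta\operatorname{av}_iEW_i(e^{(\iota)})/H_m\le C(\rho_n+\vartheta),$$

by (A.16). Summing over the intervals $[j,j+1]$ with weights $(1+j^2)^{-1}$ proves (3.1).

**Non-linear errors.** Jirak (2016, Theorem 2.2) proves the following. If the errors are centered, $\|e_0\|_3<\infty$, $\sum j^2\delta_{j,3}<\infty$ and $\varsigma>0$, then $S_m(e)/\|S_m(e)\|_2$ is within $Cm^{-1/2}$ of $N(0,1)$ in Kolmogorov distance.

Under (N), we also have $\|S_m(e)\|_2^2=m\varsigma^2+O(1)$. Take $F=F_m$ if $d_m=0$, and $F=\Phi(\cdot/\varsigma)$ otherwise. In the first case, $F'$ converges uniformly to the normal density, by equicontinuity. Either way, $F$ has the stated properties.

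Let $Y_i=S_i(e)/\sqrt m$ and $Y_i'=E(Y_i\mid\epsilon_k,\ i-2m<k\le i)$. Burkholder's inequality gives

$$\|Y_i-Y_i'\|_q^2\le\frac Cm\sum_{k\le i-2m}\Big(\sum_{j\in B_i}\delta_{j-k,q}\Big)^2\le C\Theta_{m,q}^2 .$$

With $d=\Theta_{m,q}^{q/(q+1)}$, it follows that $P(|Y_i-Y_i'|>d)\le Cd$.

The dependence measures of $e_j^2$ in $L^{q/2}$ are at most $C\delta_{j,q}$. Burkholder's inequality therefore also gives $\|\sum_{j\in B}(e_j^2-Ee_0^2)\|_{q/2}\le C\sqrt m$ for $|B|\le m$. By Jensen's, Minkowski's and Markov's inequalities, $P(W_i(e)>C\sqrt m)\le Cm^{-q/4}$.

So, apart from a fraction $O_P(\rho_n)$ of the indices, the perturbed normalized sums are within $d+C\vartheta$ of $Y_i'$. The $Y_i'$ are i.i.d. along residue classes modulo $2m$. By the Dvoretzky–Kiefer–Wolfowitz inequality, their empirical distribution function has expected uniform error at most $C\sqrt{m/n}$. Their distribution function is within $C\rho_n$ of $F$. This proves (3.1).

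**Centering.** Let $\bar e$ be the sample mean of the errors. Centering changes each perturbed sum by at most $3m|\bar e|$, and

$$m|\bar e|/H_m=O_P(\rho_n). \tag{A.18}$$

This is clear under (N). Under (L), it follows from (A.16) and Potter's bound $c_n/c_m\le C(n/m)^{1/q}$. Hence (3.1) holds for $e^\circ$.

The quantile statement follows from (3.1) with $e^\circ=e$ and $\vartheta=0$, using tightness and the lower bound on $F'$. □

### A.6. Proof of Theorem 4.2

Let $\omega_n$ be the rate in (4.4). It tends to zero, because $\theta\le\eta_0/\sqrt L$. Also $\kappa\le\omega_n$ and $(r\kappa)^{2/3}\le r^2+\kappa$.

Fix $\delta>0$. By Theorem 3.1, for large $n$ the error vector satisfies the hypotheses of Theorem 4.1 with $\omega=C_\delta\omega_n$, with probability at least $1-\delta$. Condition on such a vector.

The variable $h^TZ^*/H_m$ has $E^*$-mean zero. On $\mathcal G$, its variance is at most $Cr^2$. Since $F''$ is bounded, Taylor's formula gives $\sup|F^*-F|\le Cr^2$ on $\mathcal G$. Thus, uniformly for $t$ in a compact set,

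$$E\big(|\check F(t)-F(t)|\ \big|\ e\big)\le C_\delta'\omega_n .$$

Take $t_\pm=\tilde Q(u)\pm D\omega_n$. For large $n$, we have $\pm(F(t_\pm)-u)\ge(cD-C)\omega_n$. If $D$ is large, Markov's inequality gives $\check F(t_-)<u<\check F(t_+)$ with conditional probability at least $1-\delta$.

The $u$-quantile of $\check F$ is exactly $(1+\hat c)\bar Q_n(u)$, so this quantity lies between $t_-$ and $t_+$. Since $\tilde Q(u)$ is bounded and $\hat c\le C\theta$, (4.4) follows. The listed rates follow by substituting $H_m$ and $\sigma$. □

### A.7. Proof of Theorem 4.3

We may assume $\mu_j=0$. Under either hypothesis $r=O(1)$, because $H_m\ge c\sqrt m$. Let $B=\{n+1,\dots,n+m\}$, and let $Y$ be the sum of the future errors over $B$, divided by $H_m$. By (A.10) and (A.18), the normalized forecast error is

$$Y-Z_B^Th/H_m+o_P(1).$$

Write $Z_B=Z'+Z''$, where $Z''$ contains the innovations up to time $n$. We first show that $h^TZ''=o_P(H_m)$. By (X1),

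$$\sum_{k\le n}\|M_{B,k}\|^2\le K\sum_l\|A_l\|\min(l,m)\le K^2\sqrt m. \tag{A.19}$$

Since $J_k=0$ for $k>n$, (A.6) gives $h^TZ''-b_B=O_P(H_mrm^{-1/4})$.

Let $\mathcal E$ be the event that (4.1) and $\mathcal G$ both hold. Put $D_n=\max_{j\le n}E|\hat e_j|\mathbf 1_{\mathcal E}$, which is finite by (A.1). We have $|GX_j|^2\le\|G\|\le C/n$. On $\mathcal E$, each summand of (A.8) therefore has expected absolute value at most

$$C\|A_l\|\|A_{l'}\|\big(sD_n/n+\sigma\sqrt{\eta/n}\big).$$

Apply this and (A.6) to single time points. We obtain

$$D_n\le2E|e_0|+C\sigma\sqrt\eta+CsD_n/n .$$

Since $s/n\to0$, it follows that $D_n\le C(1+\sigma\sqrt\eta)$. For the future block $B$, at most $\min(l',m)$ values of $k$ contribute to (A.8). Hence

$$E|b_B|\mathbf 1_{\mathcal E}\le C\sqrt m\big(sD_n/n+\sigma\sqrt{\eta/n}\big)=o(H_m).$$

This proves $h^TZ''=o_P(H_m)$. By (A.19), the same holds for an independent copy of $Z''$. Add that copy to $Z'$ to form $Z^*$. The normalized forecast error is then $Y-h^TZ^*/H_m+o_P(1)$.

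If $r\to0$, this equals $Y+o_P(1)$, and Theorems 3.1 and 4.2 give the result. This case includes light-tailed LRD errors with constant $\sigma$, since there $H_m^2/m\to\infty$.

It remains to treat short memory with finite variance. Let $Y^*$ be $Y$ with all error innovations up to time $n$ resampled. The Efron–Stein inequality gives

$$\|Y-Y^*\|_2^2\le\frac Cm\sum_l\min(l,m)\,\delta_{l,2}\to0 .$$

The variables $Y^*$ and $Z^*$ are independent of each other and of the data. So the conditional distribution function of $Y^*-h^TZ^*/H_m$ is uniformly within $o(1)$ of $F^*$.

Theorems 3.1 and 4.1 apply with $\omega\to0$, because $\kappa\to0$ and $r=O(1)$. They give $\check F(t)-F^*(t)\to0$ in probability for each $t$. The functions $F^*$ are uniformly Lipschitz, and uniformly tight on $\mathcal E$. The convergence is therefore uniform in $t$.

Since $\hat c\to0$, it follows that $\bar Q_n(u)=O_P(1)$ and $F^*(\bar Q_n(u))\to u$ in probability. The Lipschitz bound absorbs the $o_P(1)$ term in the forecast error. Taking $u=u_1,u_2$ completes the proof. □

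### A.8. Proof of Proposition 4.4

Under the null, take $\beta=0$ and $\varsigma=1$. Under the alternative, choose a uniformly random set $\mathcal S$ of $s$ coordinates and put

$$\beta=b\mathbf 1_{\mathcal S},\qquad b^2=\frac{\log p}{12n},\qquad \varsigma^2=1-sb^2 .$$

Given $\beta$, the pair $(x_j,y_j)$ is Gaussian with covariance $\mathrm{Id}+\Sigma_\beta$. Here $\Sigma_\beta$ has off-diagonal blocks $\beta$ and $\beta^T$ and is zero elsewhere. The likelihood ratios $\mathcal L_\beta$ satisfy

$$E_0\mathcal L_\beta\mathcal L_{\beta'}=\det(\mathrm{Id}-\Sigma_\beta\Sigma_{\beta'})^{-n/2}=(1-\beta^T\beta')^{-n}\le p^{|\mathcal S\cap\mathcal S'|/6}.$$

The overlap of two independent supports is hypergeometric. It is dominated in convex order by the binomial law with parameters $s$ and $s/p$. The mixture likelihood ratio therefore has second moment at most

$$(1+sp^{-5/6})^s\le\exp(p^{-1/6})\to1 .$$

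So the total variation distance between the null and the mixture tends to zero. The two values of $\tilde Q(u)$ differ by at least $|\Phi^{-1}(u)|\,s\log p/(24n)$. Under one of the two hypotheses, any estimator errs by at least half this amount with probability at least $1/2-o(1)$. □
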